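# The Exact Average Packet Delay of Energy-Optimal Offline Scheduling over an I.I.D. Fading Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study the packet delay of the minimum-energy offline schedule over an i.i.d. block-fading channel, when one packet arrives per slot and each must be delivered within $D$ slots. Chen, Mitra and Neely bounded the long-run average delay between $D/2+1/(2D)$ and $(D+1)/2$ slots. Under their assumptions, we raise the lower bound to $D/2+1/(D+1)$ and obtain bounds that are best possible for every number of packets. For i.i.d. packet sizes and a marginal energy that is continuously distributed and unbounded in the rate, we replace the bounds by an exact formula in terms of random-walk exit probabilities. Under an additional exponential moment condition, the long-run average delay at fixed load is $(D+1)/2-\kappa/D^2+o(D^{-2})$, with an explicit constant $\kappa$. In the same regime, the delay divided by $D$ has a limit distribution that does not depend on the traffic, the fading or the energy function.**

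## I. Introduction

Delaying packets saves transmission energy, and over a fading channel it also lets the transmitter wait for good channel states [1][7]. When each packet has its own deadline, the largest delay is fixed in advance. The *average* delay, however, is an outcome of the energy minimization.

For *static channels*, the optimal offline schedule was found in [16] for a common deadline and in [17] for general constraints on the cumulative departure curve. For individual delay constraints, a time reversal argument gives the average delay exactly [4].

For *fading channels*, a common deadline was treated in [15] and individual delay constraints in [2] (see also the journal version [3], and [10] for circuit power). The optimal schedule may now leave slots idle, so time reversal no longer determines the delay. For $M$ packets and a delay constraint of $D$ slots, Theorem 4 of [2] bounds the average delay, in slots, by

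$$\frac D2+\frac1{2D}\le \bar q(M)\le \frac{D+1}2+\frac{D-1}{2M}. \tag{1}$$

We know of no sharper estimate. For large $M$ and $D$, these bounds are about half a slot apart.

For *taut strings*, which solve the static problem, long-run behavior has been studied in a tube around a Brownian path. Results include a law of large numbers for the energy [9], a renewal structure [12] and the law of the slope [8]. That model has no idle slots.

Here we determine the effect of the idle slots. We first find the best possible form of (1) under the assumptions of [2] (Theorem 1). For i.i.d. packets and a regularity condition on the marginal energy, we then give the exact value of $\bar q(M)$ for all $M$ and $D$ (Theorem 2). The main idea is that an idle run between two packets is described by comparing three independent random variables: one from the past, one from the future and one from the run itself. With exponential moments, and letting $M\to\infty$ before $D\to\infty$, we evaluate this formula up to $o(D^{-2})$ (Theorem 3) and obtain the limiting delay distribution (Theorem 4).

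Section II gives the model and the assumptions. Section III derives the sharp bounds and the exact formula, and Section IV treats large delay constraints. Examples follow in Section V and conclusions in Section VI.

## II. System Model

We use the model of [2] with unit slot duration. For a slot duration $\tau_s$, divide packet sizes by $\tau_s$ and multiply delays by $\tau_s$.

Let $D\ge2$ and $N=M+D-1$. Slot $t\in\{1,\dots,N\}$ is the interval $(t-1,t]$. It has channel gain $g_t$ and a constant rate $r_t$. Packet $m\in\{1,\dots,M\}$ has size $B_m>0$, arrives at time $m-1$, and must be sent in the slots $W_m=\{m,\dots,m+D-1\}$.

Write $R_t=r_1+\dots+r_t$ and $A_i=B_1+\dots+B_i$, with $A_i=0$ for $i\le0$ and $A_i=A_M$ for $i\ge M$. The optimal offline schedule solves

$$\min\sum_{t=1}^N f(r_t,g_t)\quad\text{subject to}\quad r_t\ge0,\quad A_{t-D+1}\le R_t\le A_t. \tag{2}$$

We call the region allowed for $R_t$ the *tube*. The energy-rate function $f(\cdot,g)$ is increasing, strictly convex and continuously differentiable on $[0,\infty)$, with derivative $f'$. The solution is therefore unique, and $r_t$ and $R_t$ refer to it from now on. Put

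$$\theta_t=f'(0,g_t),\qquad c_t=f'(r_t,g_t).$$

A slot is *idle* if $r_t=0$ and *busy* otherwise. Thus slot $t$ is busy exactly when $c_t>\theta_t$.

Packets are fluid and are served in order of arrival. Packet $m$ *uses* a slot if a positive amount of it is sent there. Its transmission starts at time $s_m$ and ends at time $e_m$, and these need not be integers. Its delay is $q_m=e_m-(m-1)$, and

$$\bar q(M)=\frac1M\sum_{m=1}^ME\{q_m\}.$$

We use three assumptions. The first is that of [2].

**(A1)** The gains are i.i.d. and independent of the packet sizes. The vector $(B_1,\dots,B_M)$ has the same law as its reversal.

**(A2)** The packet sizes are i.i.d., $f'(r,g)\to\infty$ as $r\to\infty$, and $f'(r,g_1)$ has no atoms for each $r\ge0$.

Under (A2), define the *water-filling rate* $\rho_t(\lambda)$ at level $\lambda\in\mathbb R$. It is $0$ if $\lambda\le\theta_t$, and otherwise it solves $f'(\rho_t(\lambda),g_t)=\lambda$. It is continuous and nondecreasing in $\lambda$, and strictly increasing where positive.

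**(A3)** There are $\epsilon>0$ and a level $\lambda^\circ$ such that $E\{e^{\epsilon B_1}\}$ and $E\{e^{\epsilon\rho_1(\lambda^\circ)}\}$ are finite and $E\{\rho_1(\lambda^\circ)\}>\bar B$, where $\bar B=E\{B_1\}$.

All three hold for $f(r,g)=(2^{2r}-1)/g$ with i.i.d. Rayleigh fading and independent i.i.d. packet sizes having an exponential moment.

## III. Packet Delay of the Optimal Offline Schedule

We first reduce the average delay to a count of idle slots between packets. We then bound this count, and finally compute its mean.

### *A. Packet Levels and Idle Gaps*

Define the *level* of packet $m$ by $\lambda_m=\min_{t\in W_m}c_t$. We need the following form of the optimality conditions.

*Lemma 1:* Packet $m$ uses only slots $t$ with $c_t=\lambda_m$.

*Proof:* Suppose it uses slot $t$ while $c_u<c_t$ for some $u\in W_m$. Move a small part of packet $m$ from slot $t$ to slot $u$. Every packet is still sent within its window, so the constraints in (2) hold, and the energy decreases. ■

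Define the *gaps* $G_0=s_1$, $G_M=N-e_M$, and $G_m=s_{m+1}-e_m$ for $0<m<M$. Each gap consists of at most $D-1$ whole idle slots. The next identity restates the time reversal argument of [4] and [2, Appendix C].

*Lemma 2:* Under (A1),

$$\bar q(M)=\frac D2+\frac1{2M}\sum_{m=1}^ME\{e_m-s_m\}=\frac{D+1}2+\frac{D-1}{2M}-\frac1{2M}\sum_{m=0}^ME\{G_m\}. \tag{3}$$

*Proof:* Consider the reversed instance $\tilde B_m=B_{M+1-m}$, $\tilde g_t=g_{N+1-t}$, which has the same law as the original. The map $\tilde R_t=A_M-R_{N-t}$ exchanges the two boundaries of the tube and preserves energy. It therefore maps the optimal schedule to the optimal schedule of the reversed instance. Hence $\tilde e_{M+1-m}=N-s_m$, and

$$q_m+\tilde q_{M+1-m}=D+e_m-s_m.$$

Averaging gives the first equality. The second holds because the intervals $[s_m,e_m]$ and the gaps partition $[0,N]$, apart from endpoints. ■

### *B. Sharp Delay Bounds*

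*Theorem 1:* Under (A1), for every $M\ge1$,

$$\frac D2+\frac1{D+1}+\frac{D-1}{2M(D+1)}\le\bar q(M)\le\frac{D+1}2+\frac{D-1}{2M}. \tag{4}$$

If (A2) also holds and every packet has size $\beta$, then $\bar q(M)$ tends to the lower bound as $\beta\to0$ and to the upper bound as $\beta\to\infty$.

*Proof:* The upper bound is that of [2], and follows from (3).

For the lower bound, order the slots by $\theta_t$, breaking ties with independent uniform labels. Let $j_m$ be the smallest slot of $W_m$ in this order. This slot is busy. Otherwise, any slot $t$ used by packet $m$ would satisfy $c_{j_m}=\theta_{j_m}\le\theta_t<c_t$, contrary to Lemma 1.

The intervals $[s_m,e_m]$ cover all busy slots, so $\sum_m(e_m-s_m)$ is at least the number $J$ of distinct $j_m$. The sequence $j_m$ is nondecreasing. Moreover, $j_{m+1}\ne j_m$ exactly when the smallest of the $D+1$ slots in $W_m\cup W_{m+1}$ is $m$ or $m+D$. Thus

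$$E\{J\}=1+\frac{2(M-1)}{D+1},$$

and (3) gives the lower bound.

For the limits, fix the gains. Under (A2), the $\theta_t$ are almost surely distinct. As $\beta\to0$, each $c_t$ tends to $\theta_t$. By Lemma 1, packet $m$ eventually uses only slot $j_m$, and then $\sum_m(e_m-s_m)=J$.

Each packet uses some slot of rate at least $\beta/D$, so $\lambda_m\ge\min_tf'(\beta/D,g_t)$. For large $\beta$, every $c_t$ therefore exceeds $\max_u\theta_u$, and no slot is idle. Both limits follow from (3) by bounded convergence. ■

*Remarks*: The factor $2/(D+1)$ is the density of sliding-window minima, known from document fingerprinting [13] and sequence sampling [11].

The improvement over (1) needs the independence of the gains. Suppose instead that slots $D,2D,\dots$ have smaller $\theta_t$ than all others, and that this pattern is reversed with probability $1/2$. Then (3) still holds, and small packets use only these $\lceil M/D\rceil$ slots. This attains the lower bound in (1) when $D$ divides $M$.

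### *C. The Exact Average Delay*

Assume (A1) and (A2). A *cut* is a pair of integers $(m,t)$ with $0\le m\le M$ and $m\le t\le m+D-1$. The *level-$\lambda$ curve* through the cut is defined by

$$P_t=A_m,\qquad P_u-P_{u-1}=\rho_u(\lambda),\quad 1\le u\le N.$$

Following such curves until they leave the tube is the usual way to construct offline schedules [17][10]. We use them to separate the past from the future.

For $m<M$, follow the curve forward from time $t$. Call it *early* if it first leaves the tube strictly above, and *late* if it first leaves strictly below. Define

$$\Lambda^+(m,t)=\sup\{\lambda:\text{the level-}\lambda\text{ curve is late}\}.$$

For $m>0$, let $\Lambda^-(m,t)$ be the quantity $\Lambda^+(M-m,N-t)$ of the reversed instance.

*Lemma 3:* For every cut $(m,t)$:

1) If $R_t=A_m$, then $\Lambda^+(m,t)=\lambda_{m+1}$ when $m<M$, and $\Lambda^-(m,t)=\lambda_m$ when $m>0$.
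2) Let $0<m<M$. If $\Lambda^-(m,t)<\Lambda^+(m,t)$, then $R_t\ge A_m$. If $\Lambda^-(m,t)>\Lambda^+(m,t)$, then $R_t\le A_m$.

*Proof:* See Appendix A. ■

The laws of these levels are exit probabilities. Let $S_j(\lambda)=\rho_1(\lambda)+\dots+\rho_j(\lambda)$. In a system with $n\le\infty$ packets, define for $0\le k\le D-1$

$$F_{n,k}(\lambda)=\Pr\{S_j(\lambda)>A_{j+k}\text{ occurs before }S_j(\lambda)<A_{j+k-D+1}\}, \tag{5}$$

where $j$ runs through $1,2,\dots$. This definition does not involve the optimal schedule. Write $F_k=F_{\infty,k}$ and $p(\lambda)=\Pr\{\theta_1>\lambda\}$.

*Lemma 4:* Each $F_{n,k}$, $1\le n\le\infty$, is a continuous distribution function, and $F_{n,k}\to F_k$ uniformly as $n\to\infty$. Furthermore:

1) $\Lambda^+(m,m+k)$ has distribution function $F_{M-m,k}$. It depends only on the packets after $m$ and the slots after $m+k$.
2) $\Lambda^-(m,m+k)$ has distribution function $F_{m,D-1-k}$. It depends only on the packets up to $m$ and the slots up to $m+k$.

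*Proof:* See Appendix A. ■

*Theorem 2:* Under (A1) and (A2), for every $M\ge1$ and $D\ge2$,

$$\bar q(M)=\frac{D+1}2+\frac{D-1}{2M}-\frac1M\sum_{m=0}^{M-1}\sum_{k=1}^{D-1}\int F_{m,D-1}(\lambda)\,p(\lambda)^k\,dF_{M-m,k}(\lambda), \tag{6}$$

where $F_{0,D-1}\equiv1$. The limit as $M\to\infty$ exists and equals

$$\bar q(\infty)=\frac{D+1}2-\sum_{k=1}^{D-1}\int F_{D-1}(\lambda)\,p(\lambda)^k\,dF_k(\lambda). \tag{7}$$

*Proof:* Let $0<m<M$. If $G_m>0$, then $(m,e_m)$ is a cut with $R_{e_m}=A_m$. By Lemma 3, $\lambda_m$ and $\lambda_{m+1}$ are the levels $\Lambda^-$ and $\Lambda^+$ of this cut. By Lemma 4, the two levels of any fixed cut are independent and have no atoms. Since there are finitely many cuts,

$$\Pr\{G_m>0,\ \lambda_m=\lambda_{m+1}\}=0.$$

Reversal exchanges gaps at which the level rises with gaps at which it falls, and it exchanges $G_0$ with $G_M$. With the convention $\lambda_0=\Lambda^-(0,0)=-\infty$, we obtain

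$$\sum_{m=0}^ME\{G_m\}=2\sum_{m=0}^{M-1}\sum_{k=1}^{D-1}\Pr\{\lambda_m<\lambda_{m+1},\ G_m\ge k\}. \tag{8}$$

Put $\Theta=\min(\theta_{m+1},\dots,\theta_{m+k})$. We claim that, up to a null set,

$$\{\lambda_m<\lambda_{m+1},\ G_m\ge k\}=\{\Lambda^-(m,m)<\Lambda^+(m,m+k)<\Theta\}. \tag{9}$$

Suppose the left event occurs. If $m>0$, Lemma 1 shows that packet $m$ uses no slot of $W_{m+1}$, so it uses only slot $m$ and $e_m=m$. In all cases, $R_m=R_{m+k}=A_m$. Lemma 3 gives $\Lambda^-(m,m)=\lambda_m$ and $\Lambda^+(m,m+k)=\lambda_{m+1}$. Slots $m+1,\dots,m+k$ are idle and lie in $W_{m+1}$, so $\lambda_{m+1}\le\Theta$. The event $\Lambda^+(m,m+k)=\Theta$ is null by Lemma 4.

Conversely, suppose the right event occurs. For $\lambda\le\Theta$, the curves through $(m,m)$ and $(m,m+k)$ coincide and stay in the tube between these cuts. Hence $\Lambda^+(m,m)=\Lambda^+(m,m+k)$. Part 2 of Lemma 3 and the constraint $R_m\le A_m$ give $R_m=A_m$, which is automatic when $m=0$. Part 1 now gives $\lambda_m<\lambda_{m+1}<\Theta$. By Lemma 1, packet $m+1$ uses none of the slots $m+1,\dots,m+k$. Thus $G_m\ge k$, and (9) is proved.

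By Lemma 4, the three variables on the right of (9) depend on disjoint sets of packets and slots. The probability of that event is therefore the integral in (6). Equations (3) and (8) now give (6).

For fixed $D$, Lemma 4 and the continuity of $p$ show that this integral converges to the one in (7) as $\min(m,M-m)\to\infty$. The integrals lie in $[0,1]$, so averaging over $m$ gives (7). ■

## IV. Large Delay Constraints

We now fix $f$ and the laws of the packets and gains, and let $D$ grow. Under (A3), there is a unique level $\lambda^*<\lambda^\circ$ with $E\{\rho_1(\lambda^*)\}=\bar B$. This is the water-filling level in the absence of delay constraints [7]. Put

$$p_*=p(\lambda^*)<1,\qquad \sigma^2=\operatorname{Var}B_1+\operatorname{Var}\rho_1(\lambda^*).$$

Consider the mean-zero random walk that starts at $0$ and has steps $B_i-\rho_i(\lambda^*)$. Let $\ell_1,\ell_2,\dots$ be independent copies of the absolute value of its first negative position. Their renewal function is

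$$V(x)=1+\sum_{j\ge1}\Pr\{\ell_1+\dots+\ell_j\le x\}.$$

*Theorem 3:* Under (A1)–(A3), as $D\to\infty$,

$$\bar q(\infty)=\frac{D+1}2-\frac{\kappa}{D^2}+o(D^{-2}),\qquad \kappa=\frac{\pi^2\sigma^2}{6\bar B^2}\sum_{k=1}^\infty p_*^k\,E\{V(B_1+\dots+B_k)\}. \tag{10}$$

The constant $\kappa$ is finite, and it is positive exactly when $p_*>0$.

*Proof:* See Appendix C. ■

*Remarks*: Water-filling at level $\lambda^*$ leaves a fraction $p_*$ of the slots idle, yet the average delay differs from its static-channel value by only $O(D^{-2})$. The reason is that only idle slots *between* packets enter (3). The expansion is not uniform in the load, as the small-packet limit in Theorem 1 shows.

The same levels describe the delay distribution. Let $Q_M(x)=\frac1M\sum_{m=1}^M\Pr\{q_m\le x\}$.

*Theorem 4:* Under (A1) and (A2), for $0\le k\le D-1$,

$$\limsup_{M\to\infty}Q_M(k)\le\int F_{D-1-k}\,dF_k\le\liminf_{M\to\infty}Q_M(k+1). \tag{11}$$

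If (A3) also holds and $0<y<1$, then both $\limsup_MQ_M(yD)$ and $\liminf_MQ_M(yD)$ converge, as $D\to\infty$, to

$$\Phi(y)=(1-y)(1-\pi y\cot\pi y). \tag{12}$$

*Proof:* See Appendix C. ■

## V. Numerical Examples

The values in this section come from the formulas above, not from simulation. The table compares the bounds as $M\to\infty$.

| $D$ | Lower bound of [2] | Sharp lower bound (4) | Upper bound |
|---|---|---|---|
| 2 | 1.250 | 1.333 | 1.5 |
| 5 | 2.600 | 2.667 | 3.0 |
| 10 | 5.050 | 5.091 | 5.5 |

The constant $\kappa$ is elementary in the following case. Take $f(r,g)=(2^{2r}-1)/g$, and let $\frac12\log_2g_1$ be exponential with mean $a>\bar B$. Then $p_*=1-\bar B/a$, and $\rho_1(\lambda^*)$, given that it is positive, is exponential with mean $a$. By the memoryless property, so is $\ell_1$. Hence $V(x)=1+x/a$, and

$$\kappa=\frac{\pi^2}3\,\frac{p_*}{1-p_*}\left[\frac{1+p_*}{1-p_*}+\frac{\operatorname{Var}B_1}{\bar B^2}\right].$$

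For packets of constant size $a/2$, this gives $\bar q(\infty)=(D+1)/2-\pi^2/D^2+o(D^{-2})$.

Finally, in the limit of Theorem 4, the fraction of packets with delay between $D/4$ and $3D/4$ is $3\pi/8-1/2\approx0.678$.

## VI. Conclusions

For i.i.d. fading, we found the best distribution-free bounds on the average delay of the optimal offline schedule. Under (A1) and (A2), we expressed the average delay exactly through exit probabilities of a random walk. Under (A3) as well, this expression gives the $D^{-2}$ correction to the static-channel delay, and the same method gives the limiting delay distribution. The exact formula relies on independence across a cut, and we have not extended it to correlated fading.

## Appendix A
## Proof of Lemmas 3 and 4

*A comparison principle.* Let $P$ have increments $\rho_u(\lambda)$, and let $0\le i<j\le N$.

- (C1) If $P\le R$ at times $i$ and $j$, and $P_u\le A_u$ for $i<u<j$, then $P\le R$ on $[i,j]$.
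- (C2) If $P\ge R$ at times $i$ and $j$, and $P_u\ge A_{u-D+1}$ for $i<u<j$, then $P\ge R$ on $[i,j]$.

Suppose (C1) fails. Shrink the interval so that $P\le R$ at its ends and $R_u<P_u$ at all interior times, of which there is at least one. Then $r_{i+1}<\rho_{i+1}(\lambda)$ and $r_j>\rho_j(\lambda)$. Hence $c_{i+1}<\lambda<c_j$ and $r_j>0$. Moving a small amount from slot $j$ to slot $i+1$ lowers the energy. The move is feasible because $R_u<P_u\le A_u$ for $i<u<j$, which contradicts optimality. Statement (C2) is (C1) for the reversed instance.

*The threshold property.* Raising $\lambda$ raises the forward curve. A late curve thus stays late at lower levels, and an early curve stays early at higher levels. The curve is late for $\lambda\le0$ and early for large $\lambda$, so $\Lambda^+$ is finite.

If the curve never leaves the tube, then $P_N=A_M>A_m$. Every lower level then gives a smaller $P_N$, and hence a late curve. Consequently the curve is late for $\lambda<\Lambda^+$ and early for $\lambda>\Lambda^+$. By reversal, the curve followed backward from time $t$ first leaves the tube above if $\lambda<\Lambda^-$, and below if $\lambda>\Lambda^-$.

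*Lemma 3, part 1.* Let $R_t=A_m$ and $m<M$. Let $j$ be the forward exit time of the level-$\lambda$ curve, or $j=N$ if there is no exit.

Suppose the curve is not early. By (C1), $P\le R$ on $[t,j]$. Also $R_j>A_m$, so there is a first busy slot $u\in(t,j]$, and packet $m+1$ uses it. Since $A_m\le P_{u-1}\le R_{u-1}=A_m$, we get $\rho_u(\lambda)\le r_u$. Thus $\lambda\le c_u=\lambda_{m+1}$.

Suppose the curve is not late. By (C2), $P\ge R$ on $[t,j]$. Also $P_j>A_m$, so there is a first $u\in(t,j]$ with $\rho_u(\lambda)>0$. Then $R_{u-1}=P_{u-1}=A_m$, which forces $u\le m+D$ and so $u\in W_{m+1}$. Since $r_u\le\rho_u(\lambda)$, we get $\lambda_{m+1}\le c_u\le\lambda$.

Hence the curve is early for $\lambda>\lambda_{m+1}$ and late for $\lambda<\lambda_{m+1}$, so $\Lambda^+=\lambda_{m+1}$. Reversal gives $\Lambda^-=\lambda_m$.

*Lemma 3, part 2.* If $\Lambda^-<\lambda<\Lambda^+$, the curve leaves the tube below in both directions. Applying (C1) between the two exit times gives $R_t\ge P_t=A_m$. If $\Lambda^+<\lambda<\Lambda^-$, both exits are above, and (C2) gives $R_t\le A_m$.

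*Lemma 4.* Fix $\lambda$. By (A2), $\rho_1(\lambda)$ has no atoms in $(0,\infty)$, and by independence neither does $S_j(\lambda)$. Almost surely, therefore,

$$\theta_j\ne\lambda\quad\text{and}\quad S_j(\lambda)\ne A_i\qquad\text{for all }i,j\ge1. \tag{13}$$

We check that one of the two exits in (5) occurs almost surely. For finite $n$, the boundaries meet at $j=n+D-1-k$, and (13) applies. For $n=\infty$, the sequence $A_{j+k}-S_j(\lambda)$ is a random walk with almost surely nonzero steps, so it either becomes negative or tends to $+\infty$. In the second case it exceeds the width $A_{j+k}-A_{j+k-D+1}$ at some time, because these widths are i.i.d. along $j=D,2D,\dots$.

Up to the exit time, (13) shows that each $S_j(\lambda)$ either differs from both boundaries, or is zero and stays zero at nearby levels. The type of exit is thus almost surely constant near $\lambda$. By bounded convergence, $F_{n,k}$ is continuous. It is nondecreasing, vanishes for $\lambda\le0$, and tends to $1$ because $\rho_1(\lambda)\to\infty$.

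The boundaries for $n$ packets and for infinitely many packets agree while $j+k\le n$. As the exit time is finite, $F_{n,k}\to F_k$ pointwise. Since $F_k$ is a continuous distribution function, the convergence is uniform.

Finally, subtract $A_m$ from the forward curve through $(m,m+k)$ and from the tube. Negative values of the lower boundary may be replaced by zero, because the curve is then nonnegative. What remains is the exit problem (5) for the packets after $m$ and the slots after $m+k$. This proves part 1, and reversal gives part 2.

## Appendix B
## Exit Probabilities for a Wide Tube

We estimate (5) with Wald's exponential martingale, in the manner of sequential analysis [14]. Assume (A1)–(A3) and $n=\infty$. The positive constants $c,C$ may change from line to line, but do not depend on $D$, $k$ or the level.

*Parametrization.* Let $\varphi_\gamma(x)=(e^{\gamma x}-1)/\gamma$, with $\varphi_0(x)=x$. Near $(\gamma,\lambda)=(0,\lambda^*)$, the function $E\{\varphi_\gamma(B_1-\rho_1(\lambda))\}$ is continuous, strictly increasing in $\gamma$ and strictly decreasing in $\lambda$. It vanishes at that point. Its zeros therefore define a continuous, strictly increasing function $\lambda(\gamma)$ for $|\gamma|\le\gamma_0$, with $\lambda(0)=\lambda^*$.

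Choose $\gamma_0\le\epsilon/4$ so small that $\lambda(\gamma_0)<\lambda^\circ$ and

$$p_0\omega<1,\qquad\text{where } p_0=p(\lambda(-\gamma_0)),\quad\omega=E\{e^{\gamma_0B_1}\}. \tag{14}$$

Define two families of steps,

$$\eta^+_\gamma=B_1-\rho_1(\lambda(\gamma)),\qquad\eta^-_\gamma=\rho_1(\lambda(-\gamma))-B_1.$$

Applying $\varphi_\gamma$ to a walk with either step gives a martingale.

Let $\Pi^\pm(x,v,\gamma)$ be the probability that the walk with steps $\eta_\gamma^\pm$, started at $x\ge0$, exceeds $v$ before becoming negative. Let $H^\pm(x)$ be $x$ plus the expected absolute value of the first negative position of this walk when $\gamma=0$. Put

$$h(z)=\frac z{e^z-1},\qquad a_y(z)=\frac{e^{yz}-1}{e^z-1},$$

extended continuously at $z=0$.

*Lemma 5:* For sufficiently small $\gamma_0$, and for either sign:

1) $\Pi(x,v,\gamma)\le(\varphi_\gamma(x)+C)\,h(\gamma v)/v$ for all $x\ge0$, $v>0$ and $|\gamma|\le\gamma_0$.
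2) If $v\to\infty$, $\gamma v\to z$ and $x$ is fixed, then $v\,\Pi(x,v,\gamma)\to H(x)h(z)$.
3) If $v\to\infty$, $\gamma v\to z$ and $x/v\to y\in(0,1)$, then $\Pi(x,v,\gamma)\to a_y(z)$.

*Proof:* We first bound overshoots uniformly. Since $|\eta_\gamma|\le B_1+\rho_1(\lambda^\circ)$, we have $\Pr\{|\eta_\gamma|>x\}\le Ce^{-\epsilon x}$. Also $\eta_\gamma\to\eta_0$ pointwise, and $\eta_0$ has mean zero and is almost surely nonzero. After reducing $\gamma_0$, there is thus an $\alpha>0$ such that $\Pr\{\eta_\gamma>\alpha\}$ and $\Pr\{\eta_\gamma<-\alpha\}$ are both at least $\alpha$.

At each stage, every ladder process of the walk then advances by more than $\alpha$ with probability at least $\alpha$. Its renewal measure consequently gives mass at most $C$ to any unit interval.

Let $U$ and $U'$ be the renewal measures on $[0,\infty)$ of the strict ascending ladder heights and the weak descending ladder depths. The duality lemma [5, Ch. XII] states that the expected occupation measure of the walk started at $0$, before it first becomes positive, is the reflection of $U'$. The first ascending ladder height therefore exists and exceeds $x$ with probability

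$$\int\Pr\{\eta_\gamma>x+s\}\,U'(ds)\le Ce^{-\epsilon x}.$$

It follows that the walk first passes any given $d\ge0$ with an overshoot above $x$ with probability at most

$$\int_{[0,d]}Ce^{-\epsilon(x+d-s)}\,U(ds)\le Ce^{-\epsilon x}. \tag{15}$$

The same bound holds for downward passages.

Part 1 is trivial for $x>v$, since $\varphi_\gamma(v)=v/h(\gamma v)$. For $x\le v$, stop the walk when it leaves $[0,v]$, and let $O$ be its distance from that interval. The stopping time has finite mean, and the martingale increments before it have bounded conditional absolute means. Optional stopping gives

$$\varphi_\gamma(v)\,\Pi=\varphi_\gamma(x)+E\{|\varphi_\gamma(-O)|;\text{ exit below}\}-e^{\gamma v}E\{\varphi_\gamma(O);\text{ exit above}\}. \tag{16}$$

By (15), the variables $\varphi_\gamma(\pm O)$ are uniformly bounded in $L^2$. This proves parts 1 and 3.

In part 2, we have $\Pi=O(1/v)$ by part 1, so the last term of (16) tends to zero by the Cauchy–Schwarz inequality. Construct all the walks from the same packets and gains. Almost surely, the walk with $\gamma=0$ becomes negative and, as in (13), never equals zero at a positive time. For small $\gamma$ and large $v$, the other walk then exits below at the same time, and its exit position converges. By uniform integrability, the right side of (16) tends to $H(x)$. ■

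*The random tube.* Put $w=\bar BD$ and $\hat F_k(z)=F_k(\lambda(z/w))$ for $|z|\le\gamma_0w$. In this paragraph, extend the packet sequence to a two-sided i.i.d. sequence, with $A_0=0$ and $A_i-A_{i-1}=B_i$ for all $i$. This does not change (5), since $S_j\ge0$. Each width

$$Z_j=A_{j+k}-A_{j+k-D+1}$$

is now a sum of $D-1$ packet sizes. At level $\lambda(\gamma)$, we have two descriptions of the exit.

- The backlog $A_{j+k}-S_j$ starts at $A_k$ and has steps $\eta^+_\gamma$, independent of $A_k$. The exit is late exactly when the backlog exceeds $Z_j$ before becoming negative.
- For $k=D-1$, the slack $S_j-A_j$ starts at $0$ and has steps $\eta^-_{-\gamma}$. The exit is early exactly when the slack exceeds $Z_j$ before becoming negative.

Fix $\delta\in(0,1/2]$. By Chernoff's bound, $|Z_j-w|\le\delta w$ for all $0\le j\le D^3$, except with probability $O(e^{-cD})$.

The step variances are bounded below and the third absolute moments are bounded above. By the Berry–Esseen theorem [5, Ch. XVI], for a large enough $C$, a sum of $\lceil Cw^2\rceil$ steps lies in $[-2w,2w]$ with probability at most $1/2$. Either walk therefore leaves $[0,2w]$ within $D^3$ steps, except with probability $O(e^{-cD})$.

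Outside these exceptional events, we can compare $Z_j$ pathwise with the constant barriers $v_\pm=(1\pm\delta)w$. With $\gamma=z/w$, this gives

$$\begin{aligned}
E\{\Pi^+(A_k,v_+,\gamma)\}-\varepsilon_D&\le1-\hat F_k(z)\le E\{\Pi^+(A_k,v_-,\gamma)\}+\varepsilon_D,\\
\Pi^-(0,v_+,-\gamma)-\varepsilon_D&\le\hat F_{D-1}(z)\le\Pi^-(0,v_-,-\gamma)+\varepsilon_D.
\end{aligned} \tag{17}$$

Here $\varepsilon_D=O(e^{-cD})$ for fixed $\delta$, uniformly in $k$ and $z$.

Taking $\delta=1/2$ and using part 1 of Lemma 5 yields

$$1-\hat F_k(z)\le\frac{C\omega^k}w\,h(z/2)+\varepsilon_D,\qquad\hat F_{D-1}(z)\le\frac Cw\,h(-z/2)+\varepsilon_D. \tag{18}$$

Next let $D\to\infty$ and then $\delta\to0$ in (17). Part 2 of Lemma 5, with dominated convergence justified by part 1, gives for fixed $k$ and $z$

$$w(1-\hat F_k(z))\to E\{H^+(A_k)\}\,h(z),\qquad w\hat F_{D-1}(z)\to H^-(0)\,h(-z). \tag{19}$$

In the same way, part 3 and the law of large numbers give

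$$1-\hat F_k(z)\to a_y(z)\qquad\text{when }k/D\to y\in(0,1). \tag{20}$$

## Appendix C
## Proof of Theorems 3 and 4

*Two integrals.* Suppose $\chi(2x)=e^{-\alpha x}s(x)$, where $s$ is smooth and even, and $s$ and $s'$ decay exponentially. Then

$$-\int_{\mathbb R}\chi(-z)\,d\chi(z)=\int_{\mathbb R}(\alpha s^2-ss')\,dx=\alpha\int_{\mathbb R}s^2\,dx.$$

For $\chi=h$, take $\alpha=1$ and $s(x)=x/\sinh x$. For $\chi=a_y$, take $\alpha=1-y$ and $s(x)=\sinh(yx)/\sinh x$. Expand $1/\sinh^2x=4\sum_{n\ge1}ne^{-2n|x|}$ and integrate term by term. With the partial fraction expansion of the cotangent [6], we obtain

$$-\int h(-z)\,dh(z)=\sum_{n\ge1}\frac2{n^2}=\frac{\pi^2}3, \tag{21}$$

$$-\int a_y(-z)\,da_y(z)=(1-y)\sum_{n\ge1}\frac{2y^2}{n^2-y^2}=\Phi(y). \tag{22}$$

*Theorem 3.* Let $\Delta_D$ be the sum in (7). We first show that only levels $\lambda(z/w)$ with bounded $z$ matter.

Levels below $\lambda(-\gamma_0)$ contribute at most $D\hat F_{D-1}(-\gamma_0w)$ to $\Delta_D$. Levels above $\lambda(\gamma_0)$ contribute at most $\sum_kp_0^k(1-\hat F_k(\gamma_0w))$. By (14) and (18), both amounts are $O(e^{-cD})$.

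Divide the remaining range $|z|\le\gamma_0w$ into its $O(D)$ intersections with the intervals $(i,i+1]$, $i\in\mathbb Z$. On each, bound $\hat F_{D-1}$ by its value at the right end, and the mass of $d\hat F_k$ by the value of $1-\hat F_k$ at the left end. Since $h$ is decreasing, (14) and (18) bound the contribution of this interval, summed over $k$, by

$$\frac C{w^2}\,h\Big(-\frac{i+1}2\Big)h\Big(\frac i2\Big)+C\varepsilon_D\le\frac C{w^2}(1+|i|)^2e^{-|i|/2}+C\varepsilon_D.$$

The contribution of $|z|>L$ to $w^2\Delta_D$ thus vanishes when $D\to\infty$ and then $L\to\infty$.

Now fix $L$ and $k$. The functions in (19) are monotone and have continuous limits, so they converge uniformly on $[-L,L]$. On this interval, the measure $w\,d\hat F_k$ converges weakly to $-E\{H^+(A_k)\}\,dh$, and $p(\lambda(z/w))^k\to p_*^k$ uniformly. By (18), the $k$th contribution of this interval to $w^2\Delta_D$ is at most a constant, depending on $L$, times $(p_0\omega)^k$. We may therefore sum the limits over $k$. Letting $L\to\infty$ and using (21),

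$$w^2\Delta_D\to\frac{\pi^2}3\,H^-(0)\sum_{k\ge1}p_*^k\,E\{H^+(A_k)\}. \tag{23}$$

It remains to identify the constant. The expected number of the $\ell_i$ needed for their sum to exceed $x$ is $V(x)$. Wald's identity gives $H^+(x)=H^+(0)V(x)$.

Let $\ell'$ be the first positive position of the walk with steps $\eta_0^+$ started at $0$, so that $E\{\ell'\}=H^-(0)$. This walk almost surely never returns to zero, so weak and strict ladder heights agree. The Wiener–Hopf factorization [5, Ch. XVIII] then reads

$$1-E\{e^{is\eta^+_0}\}=\big(1-E\{e^{is\ell'}\}\big)\big(1-E\{e^{-is\ell_1}\}\big).$$

Both ladder means are finite by (15). Dividing by $s^2$ and letting $s\to0$ gives $H^-(0)H^+(0)=\sigma^2/2$. Substituting this and $w=\bar BD$ into (23) proves (10). The claims about $\kappa$ follow from $\sigma^2>0$, $p_*<1$ and $1\le V(x)\le C(1+x)$.

*Theorem 4.* Consider the cut $(m,m+k)$ with $0<m<M$. If $R_{m+k}\ge A_m$, then $q_m\le k+1$. If $R_{m+k}\le A_m$, then $q_{m+1}>k$. The two levels of the cut are independent and have no atoms, so Lemmas 3 and 4 give

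$$\Pr\{q_{m+1}\le k\}\le\Pr\{\Lambda^-<\Lambda^+\}=\int F_{m,D-1-k}\,dF_{M-m,k}\le\Pr\{q_m\le k+1\}.$$

Averaging over $m$ and letting $M\to\infty$ proves (11).

Now let $k/D\to y$. By (20), $\hat F_k(z)\to1-a_y(z)$ and $\hat F_{D-1-k}(z)\to1-a_{1-y}(z)=a_y(-z)$. Both limits are continuous distribution functions on $\mathbb R$. No mass escapes, and the integral in (11) converges to (22). Applying (11) with $k=\lceil yD\rceil$ and with $k=\lfloor yD\rfloor-1$ proves (12).
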